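\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed
\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bc}{\overline{\mathbb{B}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp H\"older Stability of Definable Linearly Parametric Optimization
Problems under a Generic Quadratic Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp H\"older Stability under a Generic Quadratic Perturbation}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of $f(x)+q(x)+\ip{u}{x}$ over a closed set
$K\subset\R^n$, where $K$ and the lower semicontinuous function $f$ are
semi-algebraic or, more generally, definable in an o-minimal structure. We
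prove that a single generic quadratic form $q$ controls the problem at
\emph{all} values of the parameter $u$. For every $u$, the solutions are
affinely independent, the growth order at each local minimizer is at most
$2\lfloor n/2\rfloor+2$, and the Kurdyka--\L ojasiewicz exponent is at most
$(n+1)/(n+2)$. If, in addition, $f$ is weakly homogeneous of degree greater
than two with trivial kernel, then the solution map is upper H\"older
continuous at every $u$ with exponent $1/(2\lfloor n/2\rfloor+1)$. These
exponents depend only on $n$ and are best possible in every dimension. Without
$q$, the growth order can be exponential in $n$ even for quartic polynomials.
We also obtain the sharp exponent $1/(n+1)$ in a local error bound for
definable variational inequalities under a generic linear perturbation.
\end{abstract}

\section{Introduction}

Following the work of Gowda and Sossa \cite{GS} on variational inequalities,
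Hieu \cite{H1} studied the minimization of a weakly homogeneous function $f$
over a closed set $K\subset\R^n$, together with the \textit{linearly
parametric} problems whose objectives are $f+\ip{u}{\cdot}$. If the degree of
$f$ exceeds one and the kernel of the problem is trivial, then solutions exist
for every $u\in\R^n$ and the solution map is upper semicontinuous everywhere
\cite[Theorem 4.1 and Corollary 6.1]{H1}. It is natural to ask for a
quantitative statement of the same scope. At the worst parameter $u$, how many
solutions are there, and how fast can they move?

Two kinds of answers are available for semi-algebraic data. Those of the first
kind hold at every parameter. They give H\"older stability with an exponent
that is either unspecified \cite{H2} or exponentially small in $n$ and
dependent on the degrees of the data \cite{LMP}. The explicit exponents rest
on the bound $1-1/(d(3d-3)^{n-1})$ of D'Acunto and Kurdyka \cite{DK} for the
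gradient inequality of a polynomial of degree $d$. Exponential behavior does
occur; see \cite{Ko} and Example~\ref{ex:exp}. Answers of the second kind,
such as those of Drusvyatskiy, Ioffe, and Lewis \cite{DIL} and of Lee and Pham
\cite{LP}, give quadratic growth and smooth dependence, but only for generic
$u$. They exclude the parameters at which solutions jump or degenerate.

In this paper we show that the worst parameter becomes manageable once a
generic quadratic form $q$ is added to $f$. The form may be arbitrarily small,
and it is chosen once for all $u$. The data need only be definable in an
o-minimal structure; we assume no smoothness, convexity, constraint
qualification, or degree bound. Say that a minimizer has \textit{multiplicity}
$m$ if $m$ is the least positive integer for which the objective grows there
with order $m+1$. We prove that, for every $u$, the solutions are affinely
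independent and their multiplicities satisfy
$$
m_1+\dots+m_s\le n+1,\qquad m_i\le\kappa_n:=2\lfloor n/2\rfloor+1 .
$$
The Kurdyka--\L ojasiewicz inequality holds with exponent $(n+1)/(n+2)$,
although for a general definable function it need not hold with any exponent
below one (cf.\ \cite{Ku}). For weakly homogeneous problems of degree greater
than two with trivial kernel, the solution map is upper H\"older continuous
everywhere with exponent $1/\kappa_n$. Moreover, the $\eps$-solutions lie in
$n+1$ balls of radius $C\eps^{1/(n+2)}$, with one constant $C$ for all $u$ in
a bounded set. The bounds $n+1$, $\kappa_n$, and $(n+1)/(n+2)$ are optimal for
every $n$, and $\kappa_n$ is attained on an open set of unconstrained quartic
problems. We do not estimate the constants.

The number $n+1$ is familiar from singularity theory, where a generic
$n$-parameter family of smooth functions has singularities of type $A_k$ only
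for $k\le n+1$ \cite{AGV}. That argument needs smooth data and perturbs
derivatives of order up to about $n+2$. Two earlier results show that
perturbations of low degree can suffice, and both motivated our approach. One
is Voronoi's theorem that the Delaunay cells of a lattice are simplices for a
generic positive definite form \cite{Vo}. The other is Mather's theorem on
generic linear projections of smooth manifolds \cite{Ma}. Our proof uses no
jets. We differentiate a worst configuration of points with respect to $q$ and
find that every quadratic function is almost affine on it. Then so is every
polynomial, and interpolation bounds the size of the configuration.

Section~\ref{sec:pre} collects the required facts on definable sets.
Section~\ref{sec:main} proves the basic inequality, and
Section~\ref{sec:growth} derives the bounds on multiplicities and exponents.
The solution map is treated in Section~\ref{sec:map}, and variational
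inequalities in Section~\ref{sec:vi}.

\section{Preliminaries}\label{sec:pre}

We fix an o-minimal structure on the real field and call its sets and maps
\textit{definable}. The semi-algebraic sets form one such structure; another
contains the exponential function and all real powers. A set described by a
first-order formula in definable data is definable. We use the following facts
from \cite{vdD}.

\begin{description}
\item[(O1)] A definable function of one variable is continuous and monotone on
each of finitely many intervals covering its domain up to a finite set. In
particular, it has one-sided limits in $[-\infty,+\infty]$. In a definable
family, the number of intervals and exceptional points is bounded.
\item[(O2)] For every $r$, the domain of a definable map has a finite
partition into definable $C^r$ submanifolds on which the map is $C^r$. A
definable subset of $\R^N$ with empty interior has measure zero. Definable maps
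do not raise dimension, and $\dim(\overline X\setminus X)<\dim X$ for nonempty
definable $X$.
\item[(O3)] A definable family of nonempty sets has a definable selection.
\end{description}

A property holds for a \textit{generic} point of $\R^N$ if it holds outside a
definable set of measure zero. It then holds on an open dense set. The closed
ball with center $x$ and radius $r$ is denoted by $\Bc(x,r)$.

\begin{lemma}\label{lm:curve}
Let $\sigma:X\to[0,\infty)$ be definable, and suppose that $\sigma$ tends to
zero along a sequence in $X\setminus\{\bar x\}$ converging to $\bar x$. Then
there is a definable $C^1$ curve $\gamma:(0,t_0)\to X$ such that
$\|\gamma(t)-\bar x\|=t$ and, as $t\downarrow0$, $\sigma(\gamma(t))\to0$ and
$\|\gamma'(t)\|\to1$. If the data depend definably on parameters, so can
$\gamma$.
\end{lemma}

\begin{proof}
By (O1), $\mu(t):=\inf\{\sigma(x):x\in X,\ \|x-\bar x\|=t\}$ tends to zero. By
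(O3), select $\gamma(t)$ with $\sigma(\gamma(t))\le\mu(t)+t$. It is $C^1$ for
small $t$. Each coordinate of $\gamma'(t)$ has a limit, which by
l'H\^opital's rule is the limit of the same coordinate of the unit vector
$(\gamma(t)-\bar x)/t$. \qed
\end{proof}

The next lemma allows us to differentiate asymptotic estimates with respect to
a parameter. Facts of this type underlie the existence of Verdier
stratifications \cite{Loi}; we include a proof.

\begin{lemma}\label{lm:diff}
Let $U\subset\R^N$ be open and let $\phi:U\times(0,1)\to\R$ be definable.
Suppose that $\phi(q,t)=O(1)$ as $t\downarrow0$, for each $q\in U$. Then, for
almost every $q$, the function $\phi(\cdot,t)$ is $C^1$ near $q$ for all small
$t$, and $\nabla_q\phi(q,t)=O(1)$. The same holds with $o(1)$ in place of both
occurrences of $O(1)$.
\end{lemma}

\begin{proof}
Let $V\subset U$ be a bounded open box. Put
$\omega(q,t)=\sum_j|\partial_{q_j}\phi(q,t)|$ if $\phi(\cdot,t)$ is $C^1$ near
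$q$, and $\omega(q,t)=+\infty$ otherwise. By (O2), $\omega(\cdot,t)$ is finite
almost everywhere. By (O1), a segment of $V$ parallel to the $j$th axis splits
into a bounded number of intervals on which $\phi(\cdot,t)$ is monotone. On
each of them, the integral of $|\partial_{q_j}\phi|$ over $\{|\phi|<\eta\}$ is
at most $2\eta$. Fubini's theorem gives a constant $C$, independent of $t$ and
$\eta>0$, such that
$$
\int_{\{q\in V:\,|\phi(q,t)|<\eta\}}\omega(q,t)\,dq\le C\eta .
$$
The limits $\phi_0(q)$ and $\omega_0(q)$ as $t\downarrow0$ exist by (O1). By
Fatou's lemma, the integral of $\omega_0$ over $V\cap\{|\phi_0|<\eta\}$ is at
most $C\eta$. Letting $\eta\to\infty$ proves the first assertion, and letting
$\eta\to0$ proves the second. \qed
\end{proof}

From here to the end of Section~\ref{sec:map}, \textit{$K\subset\R^n$ is
nonempty, closed, and definable, and $f:K\to\R$ is lower semicontinuous and
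definable.} We set $f=+\infty$ outside $K$. Let $\Q$ be the space of quadratic
forms on $\R^n$, and put
$$
f_{q,u}(x):=f(x)+q(x)+\ip{u}{x}\qquad(q\in\Q,\ u\in\R^n).
$$
The set of minimizers of $f_{q,u}$ on $K$ is denoted by $\Sol(K,f_{q,u})$. A
point $x$ is \textit{stationary} if $0\in\partial f_{q,u}(x)$, where
$\partial$ is the limiting subdifferential. Local minimizers are stationary.

By the projection formula of Bolte, Daniilidis, Lewis, and Shiota \cite{BDLS},
$K$ has a finite partition into definable $C^{n+3}$ submanifolds, called
\textit{strata}, with the following property. On each stratum $M$ the function
$f$ is $C^{n+3}$, and for $x\in M$ every element of $\partial f(x)$ projects
orthogonally onto the gradient $\nabla_Mf(x)\in T_xM$ of $f|_M$. We fix such a
partition and number its strata $1,2,\dots$. The \textit{label} of a point is
the number of its stratum. For $x\in M$, put
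$\rho_{q,u}(x):=\|\nabla_Mf_{q,u}(x)\|$. This is a definable function of
$(q,u,x)$, and
\begin{equation}\label{eq:rho}
\rho_{q,u}(x)\le\dist(0,\partial f_{q,u}(x)).
\end{equation}

\begin{remark}\label{rm:ek}
Let $\eps,\delta>0$ and $f_{q,u}(x)\le\inf_Kf_{q,u}+\eps$. Ekeland's principle
\cite{Ek} gives a point $y\in K$ with $\|y-x\|\le\delta$ and
$f_{q,u}(y)\le f_{q,u}(x)$ which minimizes
$f_{q,u}+(\eps/\delta)\|\cdot-y\|$ on $K$. Restricting to the stratum of $y$,
we get $\rho_{q,u}(y)\le\eps/\delta$. The same holds if $K$ is replaced by its
intersection with a closed ball whose interior contains $\Bc(x,\delta)$.
\end{remark}

\section{Almost Stationary Points on a Common Level}\label{sec:main}

This section proves the inequality behind our results on optimization
problems. To see which quadratic terms matter, we let $q$ range over a linear
subspace $L\subset\Q$. We assume that the ideal $(L)\subset\R[x]$ has finite
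codimension $D$, and we fix a complement $E$ of $(L)$ spanned by monomials.
Thus $\dim E=D$, and $E$ contains the affine functions.

Points $x^0,\dots,x^k$ are called \textit{dependent} if there is a nonzero
$\lambda\in\R^{k+1}$ with $\sum_i\lambda_ie(x^i)=0$ for all $e\in E$. Any
$D+1$ points are dependent. The main case is $L=\Q$; there $D=n+1$ and
dependence means affine dependence. For the space of diagonal forms, $D=2^n$.
We write
$$
\Delta(x^0,\dots,x^k):=\min_i\prod_{j\ne i}\|x^i-x^j\|
$$
and fix a basis $p_1,\dots,p_N$ of $L$.

\begin{lemma}\label{lm:alg}
For each $R>0$ there is $C>0$ with the following property. Let
$\ell_1,\dots,\ell_N$ be affine functions with coefficients bounded by $R$,
and let $x^0,\dots,x^k\in\Bc(0,R)$ be dependent, $1\le k\le D$. If
$|(p_j+\ell_j)(x^i)|\le\eps$ for all $i,j$, then
$\Delta(x^0,\dots,x^k)\le C\eps$.
\end{lemma}

\begin{proof}
Normalize the dependence so that $\max_i|\lambda_i|=1$, and put
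$\Lambda(P)=\sum_i\lambda_iP(x^i)$ for $P\in\R[x]$. We claim that
$|\Lambda(x^\beta)|\le C_d\eps$ for all monomials of degree at most $d$, where
$C_d$ depends only on $d$, $R$, $E$, and the basis. For $d\le1$ the monomials
lie in $E$, where $\Lambda$ vanishes. For a monomial of degree $d\ge2$, fix a
representation $x^\beta=e+\sum_ja_jp_j$ with $e\in E$ and forms $a_j$ of degree
$d-2$. Then
$$
\Lambda(x^\beta)=\sum_j\Lambda\big(a_j(p_j+\ell_j)\big)-\sum_j\Lambda(a_j\ell_j).
$$
The first sum is $O(\eps)$ by hypothesis. The second is $O(\eps)$ by
induction, since $a_j\ell_j$ has degree at most $d-1$ and bounded coefficients.
The claim follows.

We may assume that the points are distinct. Take $i$ with $|\lambda_i|=1$ and
put
$$
P(x)=\prod_{j\ne i}\frac{\ip{x-x^j}{x^i-x^j}}{\|x^i-x^j\|}.
$$
This polynomial has degree $k\le D$ and bounded coefficients, and it vanishes
at $x^j$ for $j\ne i$. Hence
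$\prod_{j\ne i}\|x^i-x^j\|=|\Lambda(P)|\le C\eps$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
A generic $q\in L$ has the following property. For each $R>0$ there is $C>0$
such that
\begin{equation}\label{eq:main}
\Delta(x^0,\dots,x^k)\le C\eps
\end{equation}
whenever $\eps>0$, $\|u\|\le R$, $1\le k\le D$, and
$x^0,\dots,x^k\in K\cap\Bc(0,R)$ are dependent points satisfying
\begin{equation}\label{eq:conf}
\rho_{q,u}(x^i)\le\eps,\qquad|f_{q,u}(x^i)-f_{q,u}(x^0)|\le\eps
\qquad(0\le i\le k).
\end{equation}
\end{theorem}

\begin{proof}
The set of forms having this property is definable, and it suffices to
consider integers $R$. So we fix $R$ and $k$ and prove the assertion for
almost every $q$.

Let $\Theta(q,\eps)$ be the supremum of $\Delta$ over all tuples
$(u,x^0,\dots,x^k)$ as in the statement, with $\Theta=0$ if there is none.
Since $\Theta\le(2R)^k$, we need only show that $\Theta(q,\eps)=O(\eps)$ as
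$\eps\downarrow0$. By (O3), select such a tuple with $\Delta\ge\Theta/2$ as a
definable function of $(q,\eps)$, and define $b_i(q,\eps)\in[-1,1]$ by
\begin{equation}\label{eq:b}
f_{q,u}(x^i)-f_{q,u}(x^0)=\eps\,b_i .
\end{equation}
Where no tuple exists, set $u$, $x^i$, $b_i$, and the labels of the $x^i$
equal to zero.

All these functions are bounded. By Lemma~\ref{lm:diff}, for almost every $q$
and all small $\eps$ they are $C^1$ near $q$, with derivatives at $q$ bounded
independently of $\eps$. Fix such $q$ and $\eps$. The labels are integers, so
they are constant near $q$. If they are zero, then $\Theta(q,\eps)=0$.
Otherwise each $x^i$ moves within one stratum $M_i$. Denoting by $\partial_j$
the derivative with respect to $q$ in the direction $p_j$, we have
$$
\partial_j\big[f_{q,u}(x^i)\big]
=p_j(x^i)+\ip{\partial_ju}{x^i}+\ip{\nabla_{M_i}f_{q,u}(x^i)}{\partial_jx^i}.
$$
The last term is $O(\eps)$ by \eqref{eq:conf}. Put
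$\ell_j(x)=\ip{\partial_ju}{x-x^0}-p_j(x^0)$. Differentiating \eqref{eq:b}
gives
$$
(p_j+\ell_j)(x^i)=O(\eps)\qquad\text{for all }i,j .
$$
The coefficients of $\ell_j$ stay bounded as $\eps\downarrow0$. By
Lemma~\ref{lm:alg}, $\Theta(q,\eps)\le2\Delta=O(\eps)$. \qed
\end{proof}

\section{Multiplicities and Growth Exponents}\label{sec:growth}

We now apply Theorem~\ref{thm:main} to points taken on curves.

\begin{definition}
The \textit{multiplicity} $m(\bar x)$ of a local minimizer $\bar x$ of
$f_{q,u}$ on $K$ is the least integer $m\ge1$ for which there is $c>0$ with
$$
f_{q,u}(x)\ge f_{q,u}(\bar x)+c\|x-\bar x\|^{m+1}
\quad\text{for all }x\in K\text{ near }\bar x .
$$
If there is no such integer, we set $m(\bar x)=\infty$.
\end{definition}

\begin{lemma}\label{lm:valley}
If $m$ is an integer with $2\le m\le m(\bar x)$, then there is a definable
curve $\gamma$ in $K$ such that
$$
\|\gamma(t)-\bar x\|=t,\quad
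f_{q,u}(\gamma(t))-f_{q,u}(\bar x)=o(t^m),\quad
\rho_{q,u}(\gamma(t))=o(t^{m-1}).
$$
It can be chosen to depend definably on $(q,u,\bar x)$.
\end{lemma}

\begin{proof}
Write $g=f_{q,u}$. There are points $x^\nu\in K$ with
$0<t_\nu:=\|x^\nu-\bar x\|\to0$ and $g(x^\nu)\le g(\bar x)+t_\nu^m/\nu$. Apply
Remark~\ref{rm:ek} with $\delta=t_\nu/2$ in a ball on which $\bar x$ is
minimal. We obtain $y^\nu\to\bar x$ with $\|y^\nu-\bar x\|\ge t_\nu/2$,
$0\le g(y^\nu)-g(\bar x)\le t_\nu^m/\nu$, and
$\rho_{q,u}(y^\nu)\le2t_\nu^{m-1}/\nu$. Now use Lemma~\ref{lm:curve} with
$\sigma(x)=|g(x)-g(\bar x)|\,\|x-\bar x\|^{-m}+\rho_{q,u}(x)\|x-\bar x\|^{1-m}$.
\qed
\end{proof}

\begin{theorem}\label{thm:count}
For generic $q\in L$ and every $u\in\R^n$, the following assertions hold.
\begin{description}
\item[\rm(a)] Distinct stationary points of $f_{q,u}$ with the same value are
not dependent. In particular, $\Sol(K,f_{q,u})$ has at most $D$ points.
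\item[\rm(b)] If $\bar x^1,\dots,\bar x^s$ are distinct local minimizers of
$f_{q,u}$ with the same value, then $m(\bar x^1)+\dots+m(\bar x^s)\le D$.
\end{description}
\end{theorem}

\begin{proof}
Let $q$ be as in Theorem~\ref{thm:main}. A dependent set of distinct points
contains a dependent subset with at least two and at most $D+1$ points. If they
are stationary with the same value, then \eqref{eq:conf} holds for every
$\eps>0$, while $\Delta>0$. This contradicts \eqref{eq:main} and proves (a).

Suppose that (b) fails. After discarding some of the minimizers, choose
integers $1\le m_i\le m(\bar x^i)$ whose sum is $D+1$. For small $\tau>0$, we
attach a group of $m_i$ points to $\bar x^i$. If $m_i=1$, the group is
$\{\bar x^i\}$. If $m_i\ge2$, it consists of the points
$$
\gamma_i\big(j\tau^{1/(m_i-1)}\big),\qquad j=1,\dots,m_i,
$$
where $\gamma_i$ is given by Lemma~\ref{lm:valley} for $m=m_i$. Two points of
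such a group are at least $\tau^{1/(m_i-1)}$ apart, and the distances between
different groups are bounded away from zero. Hence the $D+1$ points satisfy
$\Delta\ge c\tau$ for some $c>0$. On the other hand, they satisfy
\eqref{eq:conf} with $\eps=o(\tau)$. This contradicts \eqref{eq:main}. \qed
\end{proof}

The next theorem applies also to stationary points that are not minimizers.

\begin{theorem}\label{thm:KL}
For generic $q\in L$, every $u\in\R^n$, and every $\bar x\in K$, there are
$c,r>0$ such that, for all $x\in K\cap\Bc(\bar x,r)$,
\begin{equation}\label{eq:sub}
\dist(0,\partial f_{q,u}(x))\ge c\|x-\bar x\|^{D}.
\end{equation}
If also $|f_{q,u}(x)-f_{q,u}(\bar x)|\le r$, then
\begin{equation}\label{eq:KL}
\dist(0,\partial f_{q,u}(x))\ge c\,|f_{q,u}(x)-f_{q,u}(\bar x)|^{D/(D+1)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $q$ be as in Theorem~\ref{thm:main}, and write $g=f_{q,u}$ and
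$\rho=\rho_{q,u}$. By \eqref{eq:rho}, it suffices to prove both inequalities
with $\rho(x)$ on the left. A curve in $K$ given by Lemma~\ref{lm:curve} lies
in one stratum for small $t$, so that
\begin{equation}\label{eq:chain}
|(g\circ\gamma)'(t)|\le2\rho(\gamma(t)).
\end{equation}

If the first inequality fails, there is such a curve with
$\rho(\gamma(t))=o(t^D)$. The points $\gamma(j\delta)$, $j=1,\dots,D+1$, have
$\Delta\ge\delta^D$. By \eqref{eq:chain}, they satisfy \eqref{eq:conf} with
$\eps=o(\delta^D)$, contrary to \eqref{eq:main}.

If the second inequality fails, there is such a curve on which
$\beta(t):=|g(\gamma(t))-g(\bar x)|$ is positive, $\beta(t)\to0$, and
$\rho(\gamma(t))=o(\beta(t)^{D/(D+1)})$. By \eqref{eq:chain}, the derivative of
$\beta^{1/(D+1)}$ tends to zero. Thus $\beta(t)=o(t^{D+1})$ and
$\rho(\gamma(t))=o(t^D)$, which we have just excluded. \qed
\end{proof}

For $L=\Q$, Theorem~\ref{thm:count} allows the multiplicity $n+1$. If $n$ is
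odd, this corresponds to growth of the odd order $n+2$. Odd orders occur at
constrained or nonsmooth minimizers, so an additional argument is needed to
rule this one out.

\begin{theorem}\label{thm:parity}
For generic $q\in\Q$ and every $u\in\R^n$, each local minimizer of $f_{q,u}$
on $K$ has multiplicity at most $\kappa_n=2\lfloor n/2\rfloor+1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:count}, we may assume that $n$ is odd, and we must exclude
the multiplicity $n+1$. The set of forms for which it occurs is definable.
Suppose that this set has an interior point. By (O2) and (O3), there are
definable $C^1$ maps $u(q)$ and $\bar x(q)$ on a nonempty open set
$U\subset\Q$ such that $\bar x(q)$ lies in a fixed stratum $M$ and is a local
minimizer of $g:=f_{q,u(q)}$ of multiplicity $n+1$. Put
$$
y(q)=-\nabla q(\bar x(q))-u(q),\qquad\Psi(q)=(\bar x(q),y(q)).
$$

\textit{Step 1: $\Psi$ has rank at least $n$ almost everywhere.} Take
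$\gamma(q,t)$ from Lemma~\ref{lm:valley} with $m=n+1$, and extend it by
$\bar x(q)$ where it is undefined. Write
$$
\gamma=\bar x+tv,\qquad g(\gamma)-g(\bar x)=t^{n+1}b .
$$
Then $\|v\|\le1$ and $b=o(1)$. Fix a form $q$ at which the conclusion of
Lemma~\ref{lm:diff} holds for $v$, $b$, and the label of $\gamma$. Let a dot
denote the derivative in a direction $p\in\Q$, and put $z(t)=tv$ and
$a_p=\nabla p(\bar x)+\dot u$. For small $t$, the point $\gamma(q,t)$ lies in
one stratum $M'$. Since $\nabla_Mg(\bar x)=0$, differentiation gives
$$
p(z(t))+\ip{a_p}{z(t)}+\ip{\nabla_{M'}g(\gamma)}{\dot{\bar x}+t\dot v}
=t^{n+1}\dot b .
$$
Here $\nabla_{M'}g(\gamma)=o(t^n)$, $\dot v=O(1)$, and $\dot b=o(1)$. Therefore
\begin{equation}\label{eq:two}
p(z(t))+\ip{a_p}{z(t)}=
\begin{cases}
o(t^n)&\text{for every }p,\\
o(t^{n+1})&\text{if }\dot{\bar x}=0.
\end{cases}
\end{equation}
Let $v_0=\lim_{t\downarrow0}v$. Define linear forms by
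$\ell_1=\ip{v_0}{\cdot}$ and $\ell_{j+1}=-\ip{a_{\ell_1\ell_j}}{\cdot}$ for
$j<n$. By \eqref{eq:two} and induction, $\ell_j(z(t))=t^j+o(t^j)$ for
$1\le j\le n$. In particular, $\ell_1,\dots,\ell_n$ are linearly independent.

Let $p=\ell_1\sum_jc_j\ell_j\ne0$. If $\dot\Psi=0$, then $\dot{\bar x}=0$ and
$a_p=-\dot y=0$, so $p(z(t))=o(t^{n+1})$ by \eqref{eq:two}. But
$p(z(t))\sim c_jt^{j+1}$ for the least $j\le n$ with $c_j\ne0$. Hence the
derivative of $\Psi$ is injective on an $n$-dimensional subspace.

\textit{Step 2: $q$ can be chosen so that $M'=M$.} For each stratum $S$, the
set
$$
G_S=\{(x,\eta):x\in S,\ \eta-\nabla_Sf(x)\perp T_xS\}
$$
has dimension $n$. By (O2), the union $\Sigma$ of the sets
$\overline{G_S}\setminus G_S$ has dimension less than $n$. By Step 1, the
definable set $\Psi^{-1}(\Sigma)$ has empty interior, hence measure zero. So we
may assume that $\Psi(q)\notin\Sigma$. The points
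$(\gamma,\nabla_{M'}g(\gamma)-\nabla q(\gamma)-u)$ belong to $G_{M'}$ and tend
to $\Psi(q)$ as $t\downarrow0$. Thus $\Psi(q)\in G_{M'}$, and $M'=M$.

\textit{Step 3: reduction to one variable.} Let $H$ be the Hessian of $g|_M$
at its local minimizer $\bar x$. Differentiating the stationarity condition
for $\bar x(q)$ on $M$ gives $H(\dot{\bar x},\zeta)+\ip{a_p}{\zeta}=0$ for all
$\zeta\in T_{\bar x}M$. Hence $\ell_2,\dots,\ell_n$ vanish on $\ker H$, and
$\dim\ker H\le1$. Since $\gamma$ lies in $M$ and $g(\gamma)-g(\bar x)=o(t^2)$,
we have $\dim\ker H=1$.

Choose coordinates $(s,w)$ on $M$ centered at $\bar x$, with the $s$-axis
tangent to $\ker H$. By the implicit function theorem, there is a $C^{n+2}$ map
$w(s)$ with $w(0)=0$ such that, near $\bar x$ and for some $c>0$,
$$
g(s,w)-g(\bar x)\ge\psi(s)+c\|w-w(s)\|^2,\quad
\psi(s):=g(s,w(s))-g(\bar x)\ge0 .
$$
Along $\gamma$ this yields $\|w-w(s)\|=o(t)$. Thus $|s|$ is comparable to $t$
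there, and $\psi(s)=o(|s|^{n+1})$. So the derivatives of the $C^{n+2}$ function
$\psi$ at $0$ vanish up to order $n+1$. As $\psi\ge0$ and $n+2$ is odd, the
next derivative vanishes too. Then $\psi(s)=o(|s|^{n+2})$, which contradicts
$m(\bar x)=n+1$. \qed
\end{proof}

\begin{corollary}\label{cor:poly}
Let $K$ be semi-algebraic and $d\ge2$. For a generic polynomial $f$ of degree
at most $d$, the conclusions of Theorems~\ref{thm:count}--\ref{thm:parity} for
$L=\Q$ hold with $q=0$.
\end{corollary}

\begin{proof}
The polynomials for which one of the conclusions fails form a semi-algebraic
set. It meets each translate of $\Q$ in a set of measure zero, so Fubini's
theorem applies. \qed
\end{proof}

The following example shows that Theorems~\ref{thm:count} and~\ref{thm:KL} are
sharp for $L=\Q$ in every dimension.

\begin{example}\label{ex:moment}
Let $m_1,\dots,m_s$ be positive integers with sum $n+1$. Let $K$ be the curve
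$\gamma(t)=(t,t^2,\dots,t^n)$, $t\in\R$, and let $f(x)=P(x_1)$, where
$P(t)=(1+t^2)^n\prod_{i=1}^s(t-i)^{m_i+1}$. Put
$G(t)=f_{q,u}(\gamma(t))+u_0$, and consider the equations
$$
G^{(j)}(t_i)=0\qquad(1\le i\le s,\ 0\le j\le m_i)
$$
in the unknowns $u_0,u,t_1,\dots,t_s$. For $q=0$ they are solved by $u_0=0$,
$u=0$, $t_i=i$. At this solution, the $n+1$ equations with $j<m_i$ have zero
derivatives in the $t_i$, and their Jacobian in $(u_0,u)$ is invertible by
Hermite interpolation. The other $s$ equations have an invertible diagonal
Jacobian in the $t_i$. So the system is solvable for all small $q$. Then
$G(t)=w(t)\prod_i(t-t_i)^{m_i+1}$, where $w$ is monic of degree $2n$ and close
to $(1+t^2)^n$, hence positive.

If all $m_i$ are odd, the points $\gamma(t_i)$ are the solutions, and their
multiplicities are the $m_i$. In particular, there can be $n+1$ solutions. If
$s=1$, the exponents in \eqref{eq:sub} and \eqref{eq:KL} are attained at
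$\gamma(t_1)$.
\end{example}

Neither the perturbation nor its off-diagonal terms can be omitted.

\begin{example}\label{ex:exp}
Let $\gamma(t)=(t,t^2,t^4,\dots,t^{2^{n-1}})$. The quartic
$$
f(x)=\sum_{i<n}(x_{i+1}-x_i^2)^2+x_n^4
$$
has a positive definite leading form, and $f(\gamma(t))=t^{2^{n+1}}$. So its
minimizer on $\R^n$ has multiplicity at least $2^{n+1}-1$.

Now let $K=\gamma(\R)$ and $q=\sum_ic_ix_i^2$ with $c_n>0$. For
$u=-(0,c_1,\dots,c_{n-1})$ we get
$f_{q,u}(\gamma(t))=c_nt^{2^n}+t^{2^{n+1}}$. Thus the multiplicity $2^n-1$
occurs for an open set of diagonal forms. The bound $D=2^n$ is itself attained,
because $\sum_i(x_i^2-1)^2+q$ has $2^n$ minimizers on $\R^n$ for every small
diagonal form $q$.
\end{example}

\section{Upper H\"older Continuity of the Solution Map}\label{sec:map}

We return to the setting of \cite{H1} and study the map
$$
\Sa_q:\R^n\rightrightarrows\R^n,\qquad\Sa_q(u)=\Sol(K,f_{q,u}).
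$$
A continuous function $f$ is \textit{weakly homogeneous of degree $\alpha$
relative to $K$} if $f(x)-h(x)=o(\|x\|^\alpha)$ on $K$, where $h$ is continuous
and positively homogeneous of degree $\alpha$ on a closed cone containing $K$.
The \textit{kernel} $\K(K,f)$ is the set of minimizers of $h$ on the asymptotic
cone $K^\infty$. It equals $\{0\}$ exactly when $h>0$ on
$K^\infty\setminus\{0\}$.

A map $\Sa$ is \textit{upper H\"older continuous at $u$ with exponent $\theta$}
if there is $C>0$ such that $\Sa(u')\subset\Sa(u)+\Bc(0,C\|u'-u\|^\theta)$ for
all $u'$ near $u$. An \textit{$\eps$-solution} is a point $x\in K$ with
$f_{q,u}(x)\le\inf_Kf_{q,u}+\eps$.

\begin{theorem}\label{thm:map}
Let $K$ and $f$ be definable, as above. Assume either that $f$ is weakly
homogeneous of degree $\alpha>2$ relative to $K$, $\K(K,f)=\{0\}$, and $q\in\Q$
is generic; or that $f$ is bounded from below on $K$ and $q$ is a generic
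positive definite form. Then the following assertions hold.
\begin{description}
\item[\rm(a)] For every $u$, the set $\Sa_q(u)$ consists of $s$ affinely
independent points, where $1\le s\le n+1$.
\item[\rm(b)] At every $u$, the map $\Sa_q$ is upper H\"older continuous with
exponent $1/\min\{\kappa_n,\,n+2-s\}$.
\item[\rm(c)] For each $R>0$ there is $C>0$ such that, whenever $\|u\|\le R$
and $0<\eps\le1$, the set of $\eps$-solutions is covered by $n+1$ balls of
radius $C\eps^{1/(n+2)}$, and $\Sa_q(\Bc(u,\eps))$ is covered by $n+1$ balls of
radius $C\eps^{1/(n+1)}$.
\end{description}
\end{theorem}

\begin{proof}
In both cases, $(f+q)(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $K$. This is
clear in the second case. In the first, if $\|x^\nu\|\to\infty$ and
$x^\nu/\|x^\nu\|\to v$, then $(f+q)(x^\nu)/\|x^\nu\|^\alpha\to h(v)>0$. Hence
$\Sa_q(u)$ is nonempty for all $u$. Moreover, for each $R$ there is
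$R'\ge R+1$ such that all $1$-solutions for parameters in $\Bc(0,R+1)$ lie in
$\Bc(0,R')$. Assertion (a) now follows from Theorem~\ref{thm:count}.

If $\bar x\in\Sa_q(u)$ and $x\in\Sa_q(u')$, then
\begin{equation}\label{eq:comp}
0\le f_{q,u}(x)-f_{q,u}(\bar x)\le\|u'-u\|\,\|x-\bar x\| .
\end{equation}
By Theorems~\ref{thm:count} and~\ref{thm:parity}, each point of $\Sa_q(u)$ has
multiplicity at most $m:=\min\{\kappa_n,n+2-s\}$. The map $\Sa_q$ is locally
bounded, and its graph is closed because $f$ is lower semicontinuous. So, for
$u'$ near $u$, each $x\in\Sa_q(u')$ is so close to some $\bar x\in\Sa_q(u)$ that
$f_{q,u}(x)-f_{q,u}(\bar x)\ge c\|x-\bar x\|^{m+1}$. With \eqref{eq:comp}, this
gives (b).

For (c), let $C_0$ be the constant of Theorem~\ref{thm:main} for the radius
$R'$. Suppose that there are $n+2$ $\eps$-solutions at mutual distances at
least $3\delta>0$; then $\delta\le R'$. Remark~\ref{rm:ek} replaces them by
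$\eps$-solutions at mutual distances at least $\delta$ with
$\rho_{q,u}\le\eps/\delta$. These satisfy \eqref{eq:conf} with tolerance
$R'\eps/\delta$. Hence $\delta^{n+2}\le C_0R'\eps$. For
$\delta=2(C_0R'\eps)^{1/(n+2)}$, a maximal $3\delta$-separated set of
$\eps$-solutions therefore has at most $n+1$ points. The balls of radius
$3\delta$ around them form the first cover.

Similarly, every $x\in\Sa_q(\Bc(u,\eps))$ has $\rho_{q,u}(x)\le\eps$. By
\eqref{eq:comp}, any $n+2$ such points satisfy \eqref{eq:conf} with tolerance
$2R'\eps$. If their mutual distances are at least $\delta$, then
$\delta^{n+1}\le2C_0R'\eps$. The second cover is obtained as before. \qed
\end{proof}

\begin{corollary}
Let $K$ be a nonempty closed definable set. For a generic Euclidean norm on
$\R^n$, the nearest points in $K$ to any point of $\R^n$ are affinely
independent, and the metric projection onto $K$ is upper H\"older continuous
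everywhere with exponent $1/\kappa_n$.
\end{corollary}

\begin{proof}
Take $f=0$. In the norm $\sqrt q$, the nearest points to $z$ form the set
$\Sa_q(-\nabla q(z))$. \qed
\end{proof}

Our next example shows that $\kappa_n$ cannot be lowered, even for
unconstrained quartics all of whose coefficients may be perturbed.

\begin{example}\label{ex:quartic}
For $n=1$, take $x^4+x^2$. For $n\ge2$, let $K=\R^n$, $k=\lfloor n/2\rfloor+1$,
$r=2k-2$, and
$$
f(x)=\sum_{j=2}^{r}\big(x_j-x_{\lfloor j/2\rfloor}x_{\lceil j/2\rceil}\big)^2
+x_k^2+\sum_{j=k}^nx_j^4+\sum_{r<j\le n}x_j^2 .
$$
The only minimizer is $0$. The leading form is at least $\sum_{j=1}^nx_j^4$, so
the kernel is trivial, and the Hessian at $0$ in $(x_2,\dots,x_n)$ is positive
definite. For a quartic $g$ near $f$ and small $u$ and $t$, let $\psi(t,u,g)$
be the minimum of $g+\ip{u}{\cdot}$ on the slice $x_1=t$ of a small box around
$0$. The function $\psi$ and the minimum point are analytic in $(t,u,g)$.

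Let $x(t)$ be the minimum point for $(u,g)=(0,f)$. Testing with $x_j=t^j$ for
$j\le r$ and $x_j=0$ for $j>r$ gives $\psi(t,0,f)=O(t^{2k})$. So each bracket
in $f$ is $O(t^k)$ at $x(t)$, and by induction $x_j(t)\sim t^j$ for $j<k$. For
$k\le j\le r$, the variable $x_j$ occurs in none of the products, and
stationarity reads
$$
c_jx_j+2x_j^3=x_{\lfloor j/2\rfloor}x_{\lceil j/2\rceil},
\qquad c_k=2,\quad c_j=1\ \ (j>k).
$$
Thus $\partial\psi/\partial u_j(t,0,f)=x_j(t)$ vanishes to order exactly $j$
for $1\le j\le r$. Since $\psi(t,0,f)\ge x_k(t)^2$, the function $\psi(t,0,f)$
vanishes to order exactly $2k=r+2$.

It follows that the system $\partial_t^i\psi=0$, $1\le i\le r+1$, has an
invertible triangular Jacobian in $(u_1,\dots,u_r,t)$ at $(0,0,f)$. So, for
every quartic $g$ near $f$, it has a small solution $(t_g,u_g)$. All minimizers
of $g+\ip{u}{\cdot}$ lie in the small box, and $\partial_t^{2k}\psi>0$ there.
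Therefore $g+\ip{u_g}{\cdot}$ has a unique minimizer, whose multiplicity is
$2k-1=\kappa_n$. If $u_g$ is replaced by $u_g-\eta e_1$ with small $\eta>0$,
the first coordinate $t$ of the solution satisfies
$\partial_t\psi(t,u_g,g)=\eta$. So $t-t_g$ is comparable to
$\eta^{1/\kappa_n}$.
\end{example}

\begin{remark}
For even $n$, Example~\ref{ex:quartic} also shows that both exponents in
Theorem~\ref{thm:map}(c) are optimal. For odd $n$, we do not claim that these
two uniform exponents are optimal.
\end{remark}

\section{Linearly Parametric Variational Inequalities}\label{sec:vi}

When there is no objective function, the level condition in \eqref{eq:conf} is
not available. In this section we perturb by a general matrix and use its
entries to produce approximate eigenvalues. For $T:\R^n\rightrightarrows\R^n$
and $A\in\R^{n\times n}$, put
$$
r_{A,u}(x):=\dist(0,T(x)+Ax+u).
$$

\begin{theorem}\label{thm:vi}
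Assume that the graph $\Gamma$ of $T$ is definable and $\dim\Gamma\le n$. For
generic $A$, the following assertions hold.
\begin{description}
\item[\rm(a)] For each $R>0$ there are $N,C$ such that, whenever $\|u\|\le R$
and $0<\eta\le1$, the set $\{x\in\Bc(0,R):r_{A,u}(x)<\eta\}$ is covered by $N$
balls of radius $C\eta^{1/(n+1)}$.
\item[\rm(b)] For every $u$ and $\bar x$ there is $C>0$ such that
$\|x-\bar x\|\le C\,r_{A,u}(x)^{1/(n+1)}$ for all $x$ near $\bar x$.
\end{description}
\end{theorem}

\begin{proof}
Partition $\Gamma$ into finitely many definable $C^1$ strata. For
$z=(x,y)\in\Gamma$, let $V_z$ be the tangent space of its stratum, and put
$\pi_Az=y+Ax$. Call $z$ \textit{$\eps$-singular} if there is a unit vector
$\xi$ with $|\ip{\xi}{\pi_A\zeta}|\le\eps\|\zeta\|$ for all $\zeta\in V_z$.
This holds whenever $\|\pi_A\zeta\|\le\eps\|\zeta\|$ for one nonzero
$\zeta\in V_z$. Indeed, it is automatic if $\dim V_z<n$, and a square matrix
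has the same singular values as its transpose.

\textit{Step 1.} We claim that, for generic $A$, each $R$, and each
$l\in\{1,\dots,n\}$, there is $C$ such that
\begin{equation}\label{eq:vi}
\min_{i\ne j}|x^i_l-x^j_l|^n\le C\eps
\end{equation}
whenever $z^i=(x^i,y^i)\in\Gamma\cap\Bc(0,R)$, $0\le i\le n$, are
$\eps$-singular and $\|\pi_Az^i-\pi_Az^0\|\le\eps$.

As in Theorem~\ref{thm:main}, it suffices to fix $R$ and $l$ and to treat
almost every $A$ and all small $\eps$. Select, definably in $(A,\eps)$, a tuple
for which the left side of \eqref{eq:vi} is at least half of its supremum; use
zero data and zero labels where no tuple exists. Write $w=\pi_Az^0$ and
$\pi_Az^i=w+\eps b^i$. By Lemma~\ref{lm:diff}, for almost every $A$ the labels
are locally constant, and the derivatives of $z^i$, $w$, and $b^i$ with respect
to $A$ are bounded as $\eps\downarrow0$. Let $\partial_k$ be the derivative
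with respect to the entry $A_{kl}$. Then
$$
x^i_le_k+\pi_A\partial_kz^i=\partial_kw+\eps\,\partial_kb^i,
\qquad\partial_kz^i\in V_{z^i}.
$$
Let $\xi^i$ be a unit vector showing that $z^i$ is $\eps$-singular, and let $W$
be the $n\times n$ matrix with rows $\partial_kw$. Taking inner products with
$\xi^i$, we get $(x^i_lI-W)\xi^i=O(\eps)$. Since $W=O(1)$, its characteristic
polynomial $\chi$ satisfies $\chi(x^i_l)=O(\eps)$ for $0\le i\le n$. We may
assume that the numbers $x^i_l$ are distinct. As $\chi$ is monic of degree $n$,
Lagrange interpolation gives
$$
1=\sum_{i=0}^n\frac{\chi(x^i_l)}{\prod_{j\ne i}(x^i_l-x^j_l)},
$$
and \eqref{eq:vi} follows.

\textit{Step 2.} Fix such a matrix $A$, and let $R,u,\eta$ be as in (a). The
sets
$$
Z=\{z=(x,y)\in\Gamma:\|x\|\le R,\ \|\pi_Az+u\|<\eta\}
$$
lie in a ball independent of $u$ and $\eta$. By (O1), the projection of $Z$ to
the $x_l$-axis is a union of a bounded number of points and intervals. Let $I$
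be one of the intervals, of length $d\in(0,2R]$. For $s\in I$, select
$z(s)\in Z$ with $x_l=s$, definably in $(u,\eta,s)$. By (O1),
$\int_I\|\pi_Az'(s)\|\,ds\le C_1\eta$, with $C_1$ independent of $u$ and $\eta$.

Divide $I$ into $2n+1$ equal parts. In each of the $n+1$ odd-numbered parts,
choose a point $s_i$ near which $z$ is $C^1$ and stays in one stratum, and at
which $\|\pi_Az'(s_i)\|\le(2n+1)C_1\eta/d$. Since $\|z'\|\ge1$, Step 1 applies
to the points $z(s_i)$ with $\eps=C_2\eta/d$, where
$C_2=\max\{(2n+1)C_1,4R\}$. It gives $(d/(2n+1))^n\le CC_2\eta/d$. Thus
$d=O(\eta^{1/(n+1)})$ uniformly. Taking products over $l=1,\dots,n$ proves (a).

\textit{Step 3.} If (b) fails, Lemma~\ref{lm:curve} gives a curve with
$\|\gamma(t)-\bar x\|=t$ and $r_{A,u}(\gamma(t))=o(t^{n+1})$. By (a),
$\gamma((0,\delta])$ is covered by $N$ balls of radius $o(\delta)$. This is
impossible, because its distances to $\bar x$ fill $(0,\delta]$. \qed
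\end{proof}

\begin{corollary}
Let $K$ be nonempty, closed, convex, and definable, and let $F:K\to\R^n$ be
continuous and definable. For generic $A$ and every $u$, the variational
inequality
$$
x\in K,\qquad\ip{F(x)+Ax+u}{x'-x}\ge0\quad\text{for all }x'\in K
$$
has finitely many solutions. Its solution map is upper H\"older continuous with
exponent $1/(n+1)$ at every $u$ at which it is locally bounded.
\end{corollary}

\begin{proof}
Let $T=F+N_K$, where $N_K$ is the normal cone map, and let $\Pi$ be the
projection onto $K$. The graph of $T$ is the image of $\R^n$ under
$p\mapsto(\Pi p,F(\Pi p)+p-\Pi p)$, so its dimension is at most $n$. By
Theorem~\ref{thm:vi}(b), the solutions are isolated. They form a definable set,
which is therefore finite. A solution $x$ for $u'$ satisfies
$r_{A,u}(x)\le\|u'-u\|$. By local boundedness and closedness of the graph, such
points approach the solution set for $u$ as $u'\to u$. Apply
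Theorem~\ref{thm:vi}(b) at each point of that set. \qed
\end{proof}

Finally, a classical singularity of Morin \cite{Mo} shows that the exponent in
Theorem~\ref{thm:vi} is optimal for every $n$.

\begin{example}
Let $T(x)=\big(x_1^{n+1}+\sum_{j=2}^nx_jx_1^{j-1},x_2,\dots,x_n\big)$. For
small $A$, the variable $t=x_1$ and the last $n-1$ components
$w=(w_2,\dots,w_n)$ of $T+A$ are coordinates near $0$. Write the first component
as $\psi(t,w,A)$. At the origin, the system $\partial_t^i\psi=0$,
$1\le i\le n$, has an invertible diagonal Jacobian in $(w,t)$. Hence it has a
solution $(t_A,w_A)$ for all small $A$. Let $\bar x$ be the corresponding point
and $u=-T(\bar x)-A\bar x$. On the curve $w=w_A$ we have
$r_{A,u}(x)=O(\|x-\bar x\|^{n+1})$.
\end{example}

\end{document}
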